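\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\def\E{{\mathbf E}}
\def\P{{\mathbf P}}
\def\R{{\mathbb R}}
\def\Var{{\rm Var}}
\def\lA{\underline{A}}
\def\uA{\overline{A}}
\newenvironment{pf}{\noindent{\bf Proof.}\ }{\hfill$\Box$\medskip}

\begin{document}

\title{\bf On the anti-concentration functions of steep natural exponential families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\{X_\theta\}$ be a steep natural exponential family on $\R$, let $\gamma$ be the supremum of the absolute skewness of its members, and let
$A(y)=\inf_\theta\P(|X_\theta-\E[X_\theta]|\ge y\sqrt{\Var(X_\theta)})$.
We ask how large and how small $A(y)$ can be in terms of $\gamma$, for fixed $y>0$. As $\gamma\to\infty$, we prove that $A(y)\le((2/3)^{3/2}+o(1))/(y\gamma)$. The best lower bound is asymptotic to an explicit algebraic function of $y$ times $\gamma^{-2}$ if $y<1$, is $e^{-(1.7218\ldots+o(1))\gamma}$ if $y=1$, and is eventually zero if $y>1$. As $\gamma\to0$, the best lower bound is the Gaussian value minus $(\sqrt\pi e^{-y^2/2}+o(1))/\sqrt{\ln(1/\gamma)}$. All these constants are sharp. In particular, $A\equiv0$ if $\gamma=\infty$, and $A(1)>0$ otherwise.
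\end{abstract}

\noindent{\it MSC:} 60E15, 62E10.

\noindent{\it Keywords:} Anti-concentration, natural exponential family, skewness.

\section{Introduction}

Let $\mu$ be a positive Borel measure on $\R$, not concentrated at one point. Put $K(\theta)=\ln\int e^{\theta x}\mu(dx)$, and suppose that the interior $\Theta$ of $\{K<\infty\}$ is non-empty. The natural exponential family generated by $\mu$ consists of random variables $X_\theta$, $\theta\in\Theta$, with laws $e^{\theta x-K(\theta)}\mu(dx)$. It is {\it steep} if $|K'|\to\infty$ at every finite endpoint of $\Theta$. This is automatic when $\{K<\infty\}$ is open. Denote by $\mathcal M$ the class of measures generating steep families, and for $\mu\in\mathcal M$ and $y>0$ put
$$
Z_\theta=\frac{X_\theta-\E[X_\theta]}{\sqrt{\Var(X_\theta)}},\qquad
A_\mu(y)=\inf_{\theta\in\Theta}\P(|Z_\theta|\ge y),\qquad
\gamma(\mu)=\sup_{\theta\in\Theta}\left|\E[Z_\theta^3]\right|.
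$$

Following the work of Hollom and Portier \cite{HP} on Rademacher sums, Hu, Song and Tan \cite{HST} studied anti-concentration functions such as $A_\mu$ for thirteen classical families. They found that the function vanishes identically for nine of them. Further families have since been treated one at a time, see \cite{HHHL} and the references there. Natural exponential families occur on both sides of the division in \cite{HST}: the exponential and Gaussian distributions on one side, and the binomial, Poisson and negative binomial distributions on the other.

This leads to our question. {\it Which feature of an exponential family governs its anti-concentration function, and how tightly does it do so?} We show that for steep families the feature is $\gamma(\mu)$, and we find the sharp asymptotics of
$$
\lA_g(y)=\inf_{\mu\in\mathcal M,\ \gamma(\mu)\le g}A_\mu(y),\qquad
\uA_g(y)=\sup_{\mu\in\mathcal M,\ \gamma(\mu)\ge g}A_\mu(y),\qquad g>0.
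$$
For a single distribution, skewness gives no information of this kind in either direction. The results rest on the freedom to change $\theta$.

The condition $\gamma(\mu)\le g$ reads $|K'''|\le g(K'')^{3/2}$, which is self-concordance in the sense of Nesterov and Nemirovskii \cite{NN}. Bubeck and Eldan \cite[Lemma 2]{BE} proved a third moment inequality that gives $\gamma(\mu)\le2$ for log-concave $\mu$. Liu et al.\ \cite{Liu} estimated the related ratio $|K'''|/K''$ under tail assumptions. Balkema, Kl\"uppelberg and Resnick \cite{BKR} determined the possible limit laws of a fixed family at an endpoint of $\Theta$. A lower bound of order $g^{-2}$ for $y<1$ and large $g$ follows from standard properties of self-concordant functions and the Paley--Zygmund inequality. To our knowledge, the sharp results below are new.

Section 2 concerns families with $\gamma(\mu)<\infty$. We prove that, for fixed $y$ and $g\to\infty$,
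$$
\lA_g(y)=\left\{\begin{array}{ll}
\left(\ell\left(\frac{y^2}{1-y^2}\right)+o(1)\right)g^{-2},&{\rm if}\ 0<y<1,\\[2mm]
e^{-(c_*+o(1))g},&{\rm if}\ y=1,\\[1mm]
0\ \mbox{ for large } g,&{\rm if}\ y>1,
\end{array}\right.
$$
where, for $b\ge0$,
\begin{align}
\ell(b)&=\max_{c\ge1}\frac{c^2-1}{(c+b)^3}=\frac{2\left(b+\sqrt{b^2+3}\right)}{3\left(2b+\sqrt{b^2+3}\right)^2},\label{ell}\\
c_*&=\frac{3\sqrt3}{2}\max_{t>0}\frac{t}{\cosh t}=1.7218\ldots.\label{cstar}
\end{align}
We also find the exact rate, which is only logarithmic, at which $\lA_g(y)$ approaches the Gaussian value as $g\to0$. Section 3 goes in the opposite direction. There we prove that $\uA_g(y)\sim(2/3)^{3/2}/(yg)$ as $g\to\infty$, and deduce that a steep family has $A_\mu\equiv0$ exactly when $\gamma(\mu)=\infty$. We do not determine $\lA_g$ or $\uA_g$ for a fixed $g$.

The basic facts on exponential families that we use can be found in Barndorff-Nielsen \cite{BN}.

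\section{Exponential families with anti-concentration property}

In this section we study $\lA_g$. If the law $\mu$ of a random variable $X$ belongs to $\mathcal M$, we write $\gamma(X)$ and $A_X$ for $\gamma(\mu)$ and $A_\mu$. We call $Z$ {\it standard} if its law belongs to $\mathcal M$, $0\in\Theta$, $\E[Z]=0$ and $\E[Z^2]=1$. For $\mu\in\mathcal M$, each of the variables $\pm Z_\theta$ is standard and has the same $\gamma$ and the same anti-concentration function as $\mu$. Hence
$$
\lA_g(y)=\inf\{\P(|Z|\ge y):\ Z\mbox{ is standard},\ \gamma(Z)\le g\}.
$$
We write $L(t)=e^{K(t)}$, $m_t=K'(t)$ and $\sigma_t=\sqrt{K''(t)}$, and $\P_t$ denotes the tilted probability. For standard $Z$ we have $L\ge1$, and $m_t\ge0$ for $t\ge0$. Throughout, $\varepsilon$ is a Rademacher random variable.

\subsection{Two lemmas}

The first lemma is a well-known property of self-concordant functions (cf.\ \cite{NN}).

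\begin{lem}\label{lip}
Let $Z$ be standard and $\gamma(Z)\le g$, where $0<g<\infty$. Then $t\mapsto1/\sigma_t$, extended by zero outside $\Theta$, is $(g/2)$-Lipschitz on $\R$. For $|t|\le1/g$ we have $t\in\Theta$, $K(t)\le2t^2$ and $|K(t)-t^2/2|\le\frac43g|t|^3$.
\end{lem}

\begin{pf}
On $\Theta$ we have $|(1/\sigma_t)'|=|K'''(t)|/(2\sigma_t^3)\le g/2$. So $1/\sigma_t$ has a limit at each finite endpoint of $\Theta$. The limit is zero, since otherwise $K''$ and $K'$ would be bounded near that endpoint. As $\sigma_0=1$, for $|t|\le1/g$ we get $t\in\Theta$, $\sigma_t\le2$ and $|K'''(t)|\le8g$. Now apply Taylor's formula.
\end{pf}

\begin{lem}\label{far}
Let $Z$ be standard, $\rho\ge1$ and $t_+=\sup\Theta$, and put
\begin{equation}\label{W}
W(t)=\E[Z^2e^{tZ};Z>\rho].
\end{equation}
If $t_+<\infty$ or $\P(Z>\rho)>0$, then $W$ is positive and log-convex on $\Theta$, and $W(t)\to\infty$ as $t\uparrow t_+$.
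\end{lem}

\begin{pf}
If $t_+<\infty$, then $Z$ is unbounded above. So $W>0$ in both cases, and log-convexity follows from H\"older's inequality. The last assertion is clear if $t_+=\infty$. Otherwise it follows from steepness, because $K'(t)\le L'(t)\le\rho e^{t\rho}+W(t)$ for $0\le t<t_+$.
\end{pf}

\subsection{The case $y>1$}

\begin{pro}\label{above}
For every $y>1$ there is a standard $Z$ with $|Z|<y$ and $\gamma(Z)<\infty$. Hence $\lA_g(y)=0$ for all sufficiently large $g$.
\end{pro}

\begin{pf}
Let $U$ be uniform on $[-1,1]$ and independent of $\varepsilon$, and let $\delta>0$. For $\varepsilon+\delta U$ we have $\Theta=\R$ and
$$
K''(t)=\cosh^{-2}t+t^{-2}-\delta^2\sinh^{-2}(\delta t),\qquad t\neq0.
$$
Thus $K''(t)\sim t^{-2}$ and $K'''(t)\sim-2t^{-3}$ as $|t|\to\infty$, so the skewness is bounded. Take $Z=(\varepsilon+\delta U)/\sqrt{1+\delta^2/3}$ with $\delta<y-1$.
\end{pf}

\subsection{The case $0<y<1$}

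The maximum in (\ref{ell}) is attained at $c=b+\sqrt{b^2+3}$, and $\ell$ is continuous and decreasing.

\begin{thm}\label{below}
For $0<y<1$, we have
$$
\lim_{g\to\infty}g^2\lA_g(y)=\ell\left(\frac{y^2}{1-y^2}\right).
$$
\end{thm}

\begin{pf}
For the lower bound, let $g_n\to\infty$, and let $Z_n$ be standard with $\gamma(Z_n)\le g_n$ and $g_n^2\P(|Z_n|\ge y)\to a<\infty$. In Steps 1 and 2 we show that $a\ge\ell(y^2/(1-y^2))$.

{\it Step 1: a limiting problem.} Define probability measures $Q_n$ by $Q_n(I)=\E[Z_n^2;Z_n/g_n\in I]$. By Lemma \ref{lip}, the functions $h_n(s)=K_n''(s/g_n)^{-1/2}$, extended by zero, are $\frac12$-Lipschitz, and $h_n(0)=1$. Along a subsequence, $h_n\to h$ locally uniformly. Let $J$ be the component of $\{h>0\}$ containing $0$.

Fix $s\in J$. For large $n$ the functions $K_n''$ are uniformly bounded between $0$ and $s/g_n$, so $K_n(s/g_n)\to0$ and $K_n'(s/g_n)\to0$. Since $L_n''=e^{K_n}(K_n''+(K_n')^2)$, we get
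$$
\int e^{sz}Q_n(dz)=L_n''(s/g_n)\to h(s)^{-2}.
$$
By the continuity theorem for moment generating functions, $Q_n$ converges weakly to a probability measure $Q$ whose moment generating function $G$ equals $h^{-2}$ on $J$. Hence $G\to\infty$ at each finite endpoint of $J$, and
\begin{equation}\label{G}
(G')^2\le G^3\quad\mbox{on }J.
\end{equation}

Put $v=Q(\{0\})$. For $\delta>0$ and large $n$, we have
$$
Q_n((-\delta,\delta))\le y^2+\delta^2g_n^2\P(|Z_n|\ge y),\qquad
\int_{|z|>\delta}\frac{Q_n(dz)}{z^2}\le g_n^2\P(|Z_n|\ge y).
$$
Letting $n\to\infty$ and then $\delta\to0$ gives $v\le y^2$ and $\int_{z\ne0}z^{-2}Q(dz)\le a$. Let $\xi$ have the law $Q$ conditioned on $\R\setminus\{0\}$, and put $r=(\E[\xi^2])^{1/2}$ and $M(s)=\E[e^{s\xi}]$. Then $G=v+(1-v)M$, and Jensen's inequality gives
\begin{equation}\label{ar}
a\ge(1-v)/r^2.
\end{equation}

{\it Step 2: comparison with the hyperbolic cosine.} After a reflection if necessary, we may assume that $\E[\xi(\xi^2-r^2)]\ge0$ and $\P(\xi>0)>0$. (If $\xi$ has constant sign, make it positive; then $\xi$ and $\xi^2$ have non-negative covariance.) In particular, $M\to\infty$ at the right endpoint of $J$, whether this endpoint is finite or not.

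For $s\ge0$ in $J$, let $p+qz$ be the affine function that agrees with $e^{sz}$ at $z=\pm r$. Then $q\ge0$, and $(z^2-r^2)(e^{sz}-p-qz)\ge0$ for all $z$ by convexity. Therefore
$$
M''(s)-r^2M(s)\ge q\,\E[\xi(\xi^2-r^2)]\ge0.
$$
Let $s_0\ge0$ be the largest point of $J$ at which $M=1$. To the right of $s_0$ we have $M'>0$, so $(M')^2-r^2M^2$ is non-decreasing, and thus $(M')^2\ge r^2(M^2-1)$. Moreover, $M$ takes every value $c>1$ there. By (\ref{G}),
$$
(1-v)^2r^2(c^2-1)\le(v+(1-v)c)^3\quad\mbox{for all }c>1.
$$
Together with (\ref{ar}), this gives $a\ge\ell(v/(1-v))\ge\ell(y^2/(1-y^2))$.

{\it Step 3: sharpness.} Fix $0<v<y^2$. By Proposition \ref{above} and scaling, there is a centered $B$ with variance $v$, $|B|<y$ and $\gamma(B)<\infty$. Let $Z=B+R(N-N')$, where $N,N'$ are Poisson with mean $(1-v)/(2R^2)$ and $B,N,N'$ are independent. Then $Z$ is standard, $\P(|Z|\ge y)\le(1-v)/R^2$, and $K''(t)=K_B''(t)+(1-v)\cosh Rt$. Hence
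$$
\gamma(Z)\le\gamma(B)+R\sup_{s\in\R}\frac{(1-v)|\sinh s|}{\left(K_B''(s/R)+(1-v)\cosh s\right)^{3/2}}.
$$
The fraction tends to zero as $|s|\to\infty$, uniformly in $R$. Also $K_B''(s/R)\to v$ locally uniformly as $R\to\infty$. So the supremum tends to the number $\kappa>0$ given by $(1-v)\kappa^2=\ell(v/(1-v))$.

For $\kappa'>\kappa$ and $R=g/\kappa'$, it follows that $\gamma(Z)\le g$ when $g$ is large, and then $g^2\lA_g(y)\le(1-v)(\kappa')^2$. Let $\kappa'\downarrow\kappa$ and $v\uparrow y^2$.
\end{pf}

\subsection{The case $y=1$}

\begin{thm}\label{one}
With $c_*$ as in (\ref{cstar}), we have
$$
\lim_{g\to\infty}\frac1g\ln\lA_g(1)=-c_*.
$$
\end{thm}

\begin{pf}
Fix $c>0$. Suppose that along a sequence $g\to\infty$ there are standard variables $Z$ with $\gamma(Z)\le g$ and $\P(|Z|\ge1)\le e^{-cg}$. In Steps 1 and 2 we show that $c\le c_*$.

{\it Step 1: comparison with a Rademacher variable.} Put $\delta=\E[|Z|^3;|Z|\ge1]$. Lemma \ref{lip} gives $\E[\cosh(Z/g)]\le e^{2/g^2}$. So for each integer $k\ge2$, H\"older's inequality gives $\delta\le C_kg^3e^{-cg(1-1/k)}$. Hence
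\begin{equation}\label{delta}
\delta\le e^{-(c-o(1))g}.
\end{equation}
Let $S=1$ if $Z\ge0$, and $S=-1$ otherwise. Then
$$
\E|Z-S|\le\E|Z^2-1|=2\E[(Z^2-1)_+]\le2\delta,\qquad|\E[S]|\le2\delta.
$$

Put $\rho=\sqrt g$ and $T=2\ln g$, and let $0\le t\le T$ and $k\in\{0,1,2,3\}$. On $[-1,1]$, the function $z^ke^{tz}$ and its derivative are bounded by $(3+T)g^2$. For $|z|\ge1$ with $z\le\rho$, its absolute value is at most $|z|^3e^{T\rho}$. As $T\rho=o(g)$, we obtain, uniformly in $t$,
\begin{equation}\label{rad}
\E[Z^ke^{tZ};Z\le\rho]=\E[\varepsilon^ke^{t\varepsilon}]+O(e^{-cg/2}).
\end{equation}

With $W$ as in (\ref{W}), write $v=\cosh^{-2}t$ and $w=W(t)/\cosh t$. Note that $v\ge g^{-4}$, so the error in (\ref{rad}) is $o(v)$. Suppose that $t\in[0,T]\cap\Theta$ and $w\le2v$. The event $\{Z>\rho\}$ contributes at most $W(t)/\rho$ to each of $L(t)$ and $L'(t)$. Thus, uniformly over such $t$,
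\begin{align*}
\frac{L(t)}{\cosh t}&=1+o(v),&\frac{L'(t)}{\cosh t}&=\tanh t+o(v),\\
\frac{L''(t)}{\cosh t}&=1+w+o(v),&\frac{L'''(t)}{\cosh t}&=\tanh t+\frac{W'(t)}{\cosh t}+o(v).
\end{align*}
Since $1-\tanh^2t=v$, it follows that
\begin{equation}\label{cum}
K''(t)=v+w+o(v),\qquad K'''(t)=(1+o(1))\frac{W'(t)}{\cosh t}+O(v).
\end{equation}

{\it Step 2: the critical tilt.} At $t=0$ we have $w<2v$. Suppose this held on all of $[0,T]\cap\Theta$. Then $T\in\Theta$ by Lemma \ref{far}, and $\sigma_T=O(g^{-2})$ by (\ref{cum}). For large $g$, this contradicts the bound $1/\sigma_T\le1+gT/2$ of Lemma \ref{lip}. So $w=2v$ at some $t\in(0,T]\cap\Theta$.

At this point $W(t)=2/\cosh t\ge g^{-2}$, while $W(0)\le\delta$. By log-convexity and (\ref{delta}),
$$
\frac{W'(t)}{W(t)}\ge\frac1t\ln\frac{W(t)}{W(0)}\ge(c-o(1))\frac gt.
$$
As $g/t\to\infty$, (\ref{cum}) now yields
$$
g\ge\frac{K'''(t)}{K''(t)^{3/2}}\ge(c-o(1))\,\frac gt\cdot\frac{2v}{(3v)^{3/2}}
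=(c-o(1))\,g\,\frac{2\cosh t}{3\sqrt3\,t}\ge(c-o(1))\frac{g}{c_*}.
$$
Hence $c\le c_*$.

{\it Step 3: sharpness.} Let $t_0$ maximize $t/\cosh t$. For $R\ge1$ let $X=\varepsilon+R(N-N')$, where $N,N'$ are Poisson with mean $e^{-Rt_0}/(2R^2)$ and $\varepsilon,N,N'$ are independent. Since $\E[X]=0$ and $\Var(X)>1$, we have
$$
A_X(1)\le\P(N+N'\ge1)\le e^{-Rt_0}.
$$
Here $K''=v+w$ and $|K'''|\le2v+Rw$, where now $v=\cosh^{-2}t$ and $w=e^{-Rt_0}\cosh Rt$. Put $t_1=t_0+R^{-1}\ln(2R)$. For $|t|\ge t_1$ we have $w\ge R$, so the absolute skewness is at most $(2+R)/\sqrt R$. For $|t|\le t_1$, the inequality $w(v+w)^{-3/2}\le2/(3\sqrt{3v})$ shows that it is at most $(2+2R/(3\sqrt3))\cosh t_1$. Thus
$$
\gamma(X)\le(1+o(1))\frac{2R\cosh t_0}{3\sqrt3}=(1+o(1))\frac{Rt_0}{c_*}\quad\mbox{as }R\to\infty.
$$
For $0<c<c_*$, the choice $R=cg/t_0$ therefore gives $\lA_g(1)\le e^{-cg}$ for all large $g$.
\end{pf}

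\subsection{Families with small skewness}

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

\begin{thm}\label{small}
For every $y>0$, we have
$$
\lim_{g\downarrow0}\sqrt{\ln(1/g)}\,\left(2\Phi(-y)-\lA_g(y)\right)=\sqrt\pi\,e^{-y^2/2}.
$$
\end{thm}

\begin{pf}
Put $\Omega=\sqrt{2\ln(1/g)}$, so that $g=e^{-\Omega^2/2}$. We must show that $2\Phi(-y)-\lA_g(y)\sim2\pi\varphi(y)/\Omega$. Fix $0<\eta<1$. The estimates in Steps 1 and 2 hold for small $g$, uniformly over standard $Z$ with $\gamma(Z)\le g$.

{\it Step 1: the characteristic function.} The function $F(z)=L(z)e^{-z^2/2}-1$ is analytic for ${\rm Re}\,z\in\Theta$. By Lemma \ref{lip}, for real $t,\omega$ with $|t|\le\Omega^2$,
$$
F(t)=O(g\Omega^6),\qquad|F(t+i\omega)|\le3e^{\omega^2/2}.
$$
Consider $H(z)=F(z)\exp(i\Omega z-z^2/\Omega^2)$ on the rectangle $|t|\le\Omega^2$, $0\le\omega\le\Omega$. We have
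$$
|H(t+i\omega)|=|F(t+i\omega)|\exp\left(-\Omega\omega+(\omega^2-t^2)/\Omega^2\right).
$$
This is $O(g\Omega^6)$ on the lower side, at most $3eg$ on the upper side, and at most $3eg^2$ on the vertical sides. By the maximum principle, $|F(i\omega)|\le Cg\Omega^6e^{\Omega\omega}$ for $0\le\omega\le\Omega$. Multiplying by $e^{-\omega^2/2}$, and using conjugation for negative $\omega$, we get
\begin{equation}\label{cf}
\left|\E[e^{i\omega Z}]-e^{-\omega^2/2}\right|\le C\Omega^6e^{-(\Omega-|\omega|)^2/2},\qquad|\omega|\le\Omega.
\end{equation}

{\it Step 2: the lower bound.} We use the construction of Beurling and Selberg (see \cite{V}). There is an entire function $\beta$ of exponential type $2\pi$ such that $\beta\ge{\rm sgn}$ on $\R$ and $\int_\R(\beta-{\rm sgn})=1$. Put $D=(1-\eta)\Omega$, $\Delta=2\pi/D$ and
$$
f(x)=\frac12\beta\left(\frac{y+x}{\Delta}\right)+\frac12\beta\left(\frac{y-x}{\Delta}\right).
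$$
Then $f\ge{\bf 1}_{(-y,y)}$ and $\int f=2y+\Delta$. By the Paley--Wiener theorem, $\int f(x)e^{-i\omega x}dx=0$ for $|\omega|>D$. So Fourier inversion and (\ref{cf}) give
\begin{align*}
\P(|Z|<y)\le\E[f(Z)]&=\int f(x)\varphi(x)dx+O\left(\Omega^7e^{-\eta^2\Omega^2/2}\right)\\
&=1-2\Phi(-y)+\Delta\int(\beta-{\rm sgn})(u)\,\varphi(y-\Delta u)\,du+o(\Delta).
\end{align*}
The last integral tends to $\varphi(y)$ by dominated convergence. Hence
$$
2\Phi(-y)-\lA_g(y)\le(1+o(1))\frac{2\pi\varphi(y)}{(1-\eta)\Omega}.
$$

{\it Step 3: sharpness.} Now put $n=\lceil(1+\eta)\Omega y/(2\pi)\rceil$, $\Delta=y/(n+1/n)$ and $D=2\pi/\Delta$, so that $D\sim(1+\eta)\Omega$. Let $X$ take the values $k\Delta$, $k\in\mathbb Z$, with probabilities proportional to $\varphi(k\Delta)$. By Poisson summation,
$$
\Delta\sum_{k\in\mathbb Z}e^{tk\Delta}\varphi(k\Delta)=e^{t^2/2}\left(1+2\sum_{j\ge1}e^{-j^2D^2/2}\cos(jDt)\right).
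$$
So $K''-1$ and $K'''$ are $O(D^3e^{-D^2/2})=o(g)$, uniformly on $\R$. For small $g$ it follows that $\gamma(X)\le g$ and $n\Delta=y/(1+n^{-2})<y\sqrt{\Var(X)}$. By the midpoint rule,
\begin{align*}
\lA_g(y)\le\P(|X|\ge(n+1)\Delta)&=2\Phi\left(-(n+\tfrac12)\Delta\right)+O(\Delta^2)\\
&=2\Phi(-y)-\Delta\varphi(y)+O(\Delta^2).
\end{align*}
Since $\Delta\sim2\pi/((1+\eta)\Omega)$ and $\eta$ is arbitrary, the theorem follows.
\end{pf}

\begin{rem}
The same logarithmic rate appears in Sapogov's stability estimate for Cram\'er's decomposition theorem, which is also proved by complex analysis followed by a smoothing inequality, see \cite{LO}.
\end{rem}

\section{Exponential families without anti-concentration property}

In this section we show that one very skewed member of a steep family forces another member to be highly concentrated. We then identify the steep families with $A_\mu\equiv0$.

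\subsection{Families with large skewness}

\begin{thm}\label{upper}
For every $y>0$, we have
$$
\lim_{g\to\infty}g\,\uA_g(y)=\frac{(2/3)^{3/2}}{y}.
$$
\end{thm}

\begin{pf}
{\it Step 1: the upper bound.} If $\gamma(\mu)\ge g$, then one of the variables $\pm Z_\theta$ has third moment at least $g-1$. So consider, along a sequence $g\to\infty$, standard variables $Z$ with $\E[Z^3]\ge g-1$ and $gA_Z(y)\to a\in(0,\infty]$. We must show that $a^2\le8/(27y^2)$.

Take $\rho=g^{2/3}$ in (\ref{W}) and put $u=W(0)$. Since $\E[Z^3;Z\le\rho]\le\rho$, we have
$$
W'(0)\ge g_1:=g-1-\rho\sim g.
$$
In particular $0<u\le1$ for large $g$, and we may assume that $u\to u_0\in[0,1]$. By log-convexity,
\begin{equation}\label{growth}
W(s)\le\frac{u}{g_1}W'(s),\qquad0\le s<t_+.
\end{equation}

Fix $\lambda>0$. For large $g$, Lemma \ref{far} gives $t\in(0,t_+)$ with $W(t)=\lambda g$. By (\ref{growth}),
$$
t\le\frac{u}{g_1}\ln\frac{\lambda g}{u}=O\left(\frac{\ln g}{g}\right),
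$$
so $t\rho\to0$. Integrating (\ref{growth}) once and twice, we get
\begin{align*}
\E[Ze^{tZ};Z>\rho]&\le\frac1\rho+\frac{u}{g_1}W(t)=O(1),\\
\E[e^{tZ};Z>\rho]&\le\frac1{\rho^2}+\frac t\rho+\frac{u^2}{g_1^2}W(t)=\frac{\lambda u_0^2+o(1)}{g}.
\end{align*}
On $\{Z\le\rho\}$ we have $e^{tZ}\le e^{t\rho}=1+o(1)$. Consequently
$$
1\le L(t)\le1+o(1),\qquad0\le m_t=O(1),\qquad\sigma_t^2\ge\frac{W(t)}{L(t)}-m_t^2=(1+o(1))\lambda g.
$$

Fix $0<x<y$. For large $g$, the inequality $|Z-m_t|\ge y\sigma_t$ implies $Z^2\ge x^2\lambda g$. Hence
$$
gA_Z(y)\le g\P_t(Z^2\ge x^2\lambda g)\le\lambda u_0^2+o(1)+e^{t\rho}\psi_g(\lambda),
$$
where $\psi_g(\lambda)=g\P(Z\le\rho,\ Z^2\ge x^2\lambda g)$. Thus $\liminf\psi_g(\lambda)\ge(a-\lambda u_0^2)_+$ for every $\lambda>0$. On the other hand, $\int_0^\infty\psi_g(\lambda)d\lambda=(1-u)/x^2$. By Fatou's lemma,
$$
\int_0^\infty(a-\lambda u_0^2)_+\,d\lambda\le\frac{1-u_0}{x^2}.
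$$
So $a<\infty$, $u_0>0$ and $a^2\le2u_0^2(1-u_0)/x^2\le8/(27x^2)$. Let $x\uparrow y$.

{\it Step 2: sharpness.} Put $\alpha=\sqrt{2/3}/y$, and let $\zeta>0$ be a random variable such that $\zeta^2$ is uniform on $(0,\alpha y^2)$. For large $R$ define
$$
X=RN-\sqrt R\sum_{j=1}^{N'}\zeta_j.
$$
Here $N$ and $N'$ are Poisson with means $2/(3R^2)$ and $\alpha/R$, the $\zeta_j$ are copies of $\zeta$, and all these variables are independent. Then $\Theta=\R$, $\Var(X)=\frac23+\frac12\alpha^2y^2=1$, and the third cumulant of $X$ is $\frac23R-\alpha\sqrt R\,\E[\zeta^3]$. We can make this cumulant equal to $g$ with $R\sim3g/2$. So it suffices to prove that, for arbitrary sequences $R\to\infty$ and $t=t_R$,
\begin{equation}\label{goal}
\liminf R\,\P_t(|X-m_t|\ge y\sigma_t)\ge\alpha.
\end{equation}

Under $\P_t$ the variable $X$ has the same form, with Poisson means
$$
p=\frac{2e^{tR}}{3R^2},\qquad q=\frac\alpha R\E[e^{-t\sqrt R\zeta}],
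$$
and with $\zeta$ replaced by its tilt $\tilde\zeta$ with parameter $-t\sqrt R$. Its variance and fourth cumulant are
$$
\sigma_t^2=pR^2+qR\,\E[\tilde\zeta^2],\qquad\kappa_4=pR^4+qR^2\,\E[\tilde\zeta^4],
$$
and $|m_t|\le\sqrt{p+q}\,\sigma_t$ by the Cauchy--Schwarz inequality. If $t\ge0$, then $q\le\alpha/R$. If $t\le0$, then $p\le R^{-2}$, $q\ge\alpha/R$, and $\tilde\zeta$ is stochastically larger than $\zeta$. After passing to a subsequence, one of the following cases occurs.

{\it Case 1: $p+q$ is bounded away from zero.} For large $R$, we have $\kappa_4/\sigma_t^4\le1/p=O(1)$ if $t\ge0$, and $\kappa_4/\sigma_t^4=O(1/q)=O(1)$ if $t\le0$. So the standardized laws have bounded fourth moments, and each of their weak limit points is infinitely divisible with variance one. A non-degenerate infinitely divisible law has unbounded support (\cite[Section 24]{Sato}). Hence the probability in (\ref{goal}) is bounded away from zero.

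{\it Case 2: $p+q\to0$ and $t\le0$.} Here $m_t$ and $\sigma_t$ are $o(\sqrt R)$. The event $\{N=0,N'=1\}$ has probability $(1+o(1))q$, and given this event, $|X|$ has the law of $\sqrt R\tilde\zeta$. So the conditional probability of $|X-m_t|\ge y\sigma_t$ tends to one. Since $q\ge\alpha/R$, (\ref{goal}) follows.

{\it Case 3: $p+q\to0$, $t\ge0$ and $pR\to\lambda\in[0,\infty]$.} Here $\sigma_t^2=pR^2+O(1)=o(R^2)$ and $m_t=o(\sigma_t)$. So the event $\{N=1,N'=0\}$ contributes $(1+o(1))p$ to the probability in (\ref{goal}), which is enough if $\lambda\ge\alpha$.

If $\lambda<\alpha$, then $e^{tR}=O(R)$ and so $t\sqrt R\to0$. Therefore $q\sim\alpha/R$, $\tilde\zeta\to\zeta$ in law, and $\sigma_t^2/R\to\lambda$. The event $\{N=0,N'=1\}$ then contributes a further
$$
\frac\alpha R\left(\P(\zeta^2\ge\lambda y^2)+o(1)\right)=\frac{\alpha-\lambda+o(1)}{R}.
$$
The two contributions add up to $(\alpha+o(1))/R$, which proves (\ref{goal}).
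\end{pf}

\subsection{A criterion in terms of the variance function}

The variance function $V$ is defined on $K'(\Theta)$ by $V(K'(\theta))=K''(\theta)$.

\begin{cor}\label{dich}
For $\mu\in\mathcal M$, the following are equivalent:
\begin{itemize}
\item[(i)] $A_\mu(y)=0$ for all $y>0$;
\item[(ii)] $A_\mu(1)=0$;
\item[(iii)] $\gamma(\mu)=\infty$;
\item[(iv)] $\sqrt V$ is not Lipschitz.
\end{itemize}
The number $1$ in (ii) cannot be replaced by a larger one.
\end{cor}

\begin{pf}
Clearly (i) implies (ii). By Theorem \ref{one}, $\lA_g(1)>0$ for all large $g$, so (ii) implies (iii). If (iii) holds, then $A_\mu(y)\le\uA_g(y)$ for every $g$, and Theorem \ref{upper} gives (i). The derivative of $\sqrt V$ at $K'(\theta)$ is $\E[Z_\theta^3]/2$, so (iii) and (iv) are equivalent. The last assertion follows from Proposition \ref{above}.
\end{pf}

\begin{rem}
The binomial, Poisson and negative binomial families have $V(m)\sim m$ as $m\downarrow0$, so (iv) holds. For the Gaussian family with fixed variance and for the exponential distributions, $\sqrt V$ is affine. The Gamma distributions with fixed shape $\alpha$ have $\gamma=2/\sqrt\alpha$, so by Theorem \ref{upper} the infimum over all shapes is zero. This accounts for the side on which these six families fall in \cite{HST}. Discreteness is not the obstruction: the difference of two independent Poisson variables with mean $\frac12$ has $V(m)=\sqrt{1+m^2}$, and hence $A_\mu(1)>0$.
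\end{rem}

\begin{rem}
Steepness cannot be dropped. Let $\mu(dx)=x^{-4}{\bf 1}_{\{x\ge1\}}dx$, so that $\Theta=(-\infty,0)$. Then $Z_\theta$ converges in law to a standardized Pareto variable as $\theta\uparrow0$, and to a standardized exponential variable as $\theta\to-\infty$. By continuity, $\inf_\theta\P(|Z_\theta|\ge y)>0$ for every $y>0$. However, $\E[Z_\theta^3]\to\infty$ as $\theta\uparrow0$.
\end{rem}

\begin{rem}
Let $\{X_\theta\}$ be a natural exponential family on $\R^d$, not concentrated on a hyperplane, for which $\{K<\infty\}$ is open. Suppose that for some $a,y>0$, every $\langle h,X_\theta\rangle$ with $h\ne0$ lies at least $y$ standard deviations from its mean with probability at least $a$. The law of $\langle h,X_\theta\rangle$ belongs to $\mathcal M$, and its tilts are the laws of $\langle h,X_{\theta+th}\rangle$. Therefore
$$
\left|\nabla^3K(\theta)[h,h,h]\right|\le\frac{C(y)}{a}\left(\nabla^2K(\theta)[h,h]\right)^{3/2},
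$$
where $C(y)=\sup_{g>0}g\,\uA_g(y)$ is finite by Theorem \ref{upper}. So the dimension-free self-concordance that \cite{BE} obtains from log-concavity follows, with a different constant, from anti-concentration alone.
\end{rem}

\end{document}
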